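# A SHORT PROOF OF McLINDEN'S ANALOGUE OF MOREAU'S PROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

Let $f$ be a closed proper convex function on $R^n$ such that $f$ and its conjugate are each finite somewhere in the open positive orthant. McLinden proved that every nonnegative vector $z$ is the coordinatewise product of nonnegative vectors $x$ and $y\in\partial f(x)$, and that these factors are the solutions of two dual logarithmic barrier problems. For positive $z$ the factors are unique, continuous in $z$, and differentiable almost everywhere. We obtain the whole theorem from one minimization and one identity, which writes the duality gap as a Fenchel gap plus a relative entropy. No duality theorem, separation theorem or subdifferential calculus is used. The factors satisfy a local Lipschitz estimate in logarithmic scale that does not depend on $f$, and their differentiability almost everywhere follows from Rademacher's theorem. The same approach gives McLinden's limit theorems for the solution trajectories, including convergence to the weighted centers of the optimal sets when a strictly complementary solution exists or $f$ is polyhedral.

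**1. Introduction.** Write $Q$ for the nonnegative orthant of $R^n$ and $P$ for its interior. Let $f$ be a closed proper convex function on $R^n$, with conjugate $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$. Our standing hypothesis, which is that of McLinden [9], is that there exist

$$p\in P\cap\operatorname{dom}f\qquad\text{and}\qquad q\in P\cap\operatorname{dom}f^*. \tag{1.1}$$

For $z\in Q$ put $\sigma(z)=\{k\mid z_k>0\}$ and

$$(z\circ g)(x)=\begin{cases}\sum_{k\in\sigma(z)}z_k\log x_k&\text{if }x\in Q,\\ -\infty&\text{if }x\notin Q,\end{cases}$$

where $\log0=-\infty$. Three problems are attached to $z$:

$$(P_z)\qquad \text{minimize } F_z(x)=f(x)-(z\circ g)(x),$$

$$(P_z^*)\qquad \text{minimize } G_z(y)=f^*(y)-(z\circ g)(y),$$

$$(C_z)\qquad \text{find } x,y\in Q \text{ with } y\in\partial f(x) \text{ and } x_ky_k=z_k\ \ \forall k.$$

At $z=0$ these are the minimization of $f$ and of $f^*$ over $Q$, and the complementarity problem for $\partial f$.

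The analogue of Moreau's theorem [13] named in the title of [9] is made up of Theorem 1 and Corollary 5A of that paper. The first gives existence, duality and characterization of the solutions for every $z\in Q$. The second gives continuity and differentiability almost everywhere on $P$. McLinden derives the first from Fenchel's Duality Theorem and recession analysis. For the second he shows that a normalized barrier is jointly concave in $(x,z)$, computes its conjugate and subdifferential, transfers these to the optimal value function through the rules for sums and linear images, and applies Alexandroff's theorem on second derivatives.

Related results hold for monotone operators. See McLinden [8], Güler [5], and Shida, Shindoh and Kojima [14] for maximal monotone operators, Kojima, Mizuno and Noma [6] for single-valued maps, and Monteiro and Pang [12] for an approach through local homeomorphisms. Combettes and Reyes [1] prove a Moreau decomposition relative to one fixed Legendre function, using the duality theorem for sums. We do not aim at these generalizations. Our purpose is to prove the original theorem, for nonsmooth extended-real-valued $f$ and with zero weights allowed, directly from the definitions.

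In §2 we write down an identity for the duality gap (Proposition 1). Once a single solution of $(C_z)$ is known, the identity gives dual attainment, strong duality, the characterization of solutions, and uniqueness for $z\in P$. This proves [9, Theorem 1].

The main simplification is in §3. The duality gap is a function of $x$ plus a function of $y$, so two solution pairs can exchange partners without changing their total gap. This yields an inequality between relative entropies (Proposition 2). A Lipschitz estimate follows in a few lines (Theorem 2), and with it [9, Corollary 5A]. Differentiability of the optimal values becomes a consequence instead of a tool.

In §4 we treat the principal application, the limit theorems [9, Theorems 8–10]. Their basic estimate is the case $z=0$ of the same inequality, and the long argument in [9] for polyhedral $f$ is replaced by the pigeonhole principle. In §5 we compare the proof with the quadratic case and explain why a differentiation theorem is needed. The remaining topics of [9], such as nondecreasing hulls and conjugates of the value functions, are not treated.

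Several ingredients are old. Minimizing a coercive barrier function, and bounding solutions by means of strictly feasible points, are standard in interior point theory [4], [15]. The use of relative entropy to study a factorization $z_k=x_ky_k$ appears in the work of Csiszár, Körner, Lovász, Marton and Simonyi [2] on convex corners, a setting close to Lozanovskii's factorization theorem [7]. Passing from a Lipschitz parametrization of a monotone graph to differentiability is an idea of Minty [11] and Mignot [10]. The deductions of Theorem 3 and of Case 1 of Theorem 4 from (4.2) are essentially McLinden's. What we offer is the use of the exchange inequality in place of the parametric machinery of [9], and the short treatment of the polyhedral case.

Products, quotients and logarithms of vectors are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $0\log0=0$. The solution sets of $(P_z)$ and $(P_z^*)$ are $X^z$ and $Y^z$. Beyond elementary calculus and compactness, we use one result, once.

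RADEMACHER'S THEOREM [3, §3.1.2]. *A locally Lipschitz mapping from an open subset of $R^n$ into $R^m$ is differentiable almost everywhere.*

**2. Existence, duality and characterization.** Put

$$\Phi(x,y)=f(x)+f^*(y)-\langle x,y\rangle .$$

By the definitions of conjugate and subgradient, $\Phi\ge0$, with equality exactly when $y\in\partial f(x)$. The function $f^*$ is a supremum of affine functions and $f$ is closed, so $\Phi$, $F_z$ and $G_z$ are lower semicontinuous. None of them takes the value $-\infty$. Set

$$\Gamma=\{(x,y)\in Q\times Q\mid\Phi(x,y)\le0\}.$$

This set is closed, and the solutions of $(C_z)$ are its points with $xy=z$.

The *relative entropy* of $z,w\in Q$ is $D(z,w)=\sum d(z_k,w_k)$, where

$$d(s,t)=t-s-s\log(t/s)\quad\text{if }s>0,\qquad d(0,t)=t.$$

We shall make repeated use of the inequality

$$\log t\le t-1\quad(t>0),\qquad\text{with equality only at }t=1. \tag{2.1}$$

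It shows that $d\ge0$, and that $D(z,w)=0$ exactly when $w=z$. Finally, let $c(z)=\sum(z_k-z_k\log z_k)$.

PROPOSITION 1. *For all $x,y,z\in Q$,*

$$F_z(x)+G_z(y)-c(z)=\Phi(x,y)+D(z,xy). \tag{2.2}$$

*Consequently $F_z(x)+G_z(y)\ge c(z)$ for all $x,y\in R^n$, with equality exactly when $(x,y)$ solves $(C_z)$.*

*Proof.* Expanding the logarithms gives

$$D(z,xy)=\langle x,y\rangle-(z\circ g)(x)-(z\circ g)(y)-c(z),$$

both sides being $+\infty$ if $x_ky_k=0<z_k$ for some $k$. Add $\Phi(x,y)$ to obtain (2.2). The two terms on the right of (2.2) are nonnegative, and both vanish exactly when $(x,y)$ solves $(C_z)$. Outside $Q\times Q$ the sum $F_z(x)+G_z(y)$ is $+\infty$. ∎

LEMMA 1. *For each real $r$, the set $\Gamma_r=\{(x,y)\in\Gamma\mid\langle x,y\rangle\le r\}$ is compact.*

*Proof.* The set is closed. For its points, $\Phi(x,q)\ge0$ and $\Phi(p,y)\ge0$ give

$$\langle x,q\rangle+\langle p,y\rangle\le f(x)+f^*(y)+f(p)+f^*(q)\le r+f(p)+f^*(q).$$

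Since $p,q\in P$ and $x,y\in Q$, this bounds $x$ and $y$. ∎

THEOREM 1. *Assume (1.1), and let $z\in Q$.*

(i) *Each of $(P_z)$, $(P_z^*)$, $(C_z)$ is solvable.*

(ii) *The solution set of $(C_z)$ is $X^z\times Y^z$.*

(iii) $\inf(P_z)+\inf(P_z^*)=c(z)$.

(iv) *The sets $X^z$ and $Y^z$ are compact and convex.*

(v) *If $z\in P$, they consist of single points $x^z$ and $y^z$.*

*Proof.* We first solve $(C_z)$ for $z\in P$. The function $F_z$ is finite at $p$ and infinite outside $P$. On $P$,

$$F_z(x)\ge-f^*(q)+\sum(q_kx_k-z_k\log x_k).$$

Each summand is bounded below and tends to $+\infty$ as $x_k\to+\infty$. Thus $F_z$ has compact sublevel sets and attains a finite minimum at some $x\in P$. Given $u\in\operatorname{dom}f$, put $x_t=x+t(u-x)$. For small $t>0$, convexity and minimality give

$$t\,[f(u)-f(x)]\ge f(x_t)-f(x)\ge(z\circ g)(x_t)-(z\circ g)(x).$$

Divide by $t$ and let $t\downarrow0$ to get $f(u)-f(x)\ge\langle u-x,z/x\rangle$. Hence $(x,z/x)$ solves $(C_z)$.

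For general $z\in Q$, take $z^m\in P$ tending to $z$. The solutions just found for the $z^m$ lie in a single $\Gamma_r$. By Lemma 1 they have a cluster point in $\Gamma$, and it solves $(C_z)$.

Now fix a solution $(\bar x,\bar y)$ of $(C_z)$. By Proposition 1, the minimum of $F_z(x)+G_z(y)$ is the finite number $c(z)$, and the minimizers are exactly the solutions of $(C_z)$. Since the variables are separated, a pair minimizes this sum exactly when $x$ minimizes $F_z$ and $y$ minimizes $G_z$. This proves (i), (ii) and (iii).

The sets $X^z$ and $Y^z$ are convex because $F_z$ and $G_z$ are convex. Their product is a nonempty closed subset of $\Gamma_r$ for $r=\sum z_k$, so (iv) holds. If $z\in P$, then (ii) forces every $x\in X^z$ to equal $z/\bar y$ and every $y\in Y^z$ to equal $z/\bar x$. This proves (v). ∎

**3. Dependence on the parameter.** The results of this section and the next rest on the following exchange inequality.

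PROPOSITION 2. *Let $z,z'\in Q$. If $(x,y)$ solves $(C_z)$ and $(x',y')$ solves $(C_{z'})$, then*

$$D(z,x'y)+D(z,xy')\le D(z,z'). \tag{3.1}$$

*Proof.* Write $E(u,v)=F_z(u)+G_z(v)-c(z)$. Then

$$E(x',y)+E(x,y')=E(x,y)+E(x',y').$$

By (2.2), the left side is at least $D(z,x'y)+D(z,xy')$, and the right side is $0+D(z,z')$. ∎

THEOREM 2. *Assume (1.1). If every coordinate of $z$ and $z'$ is at least $\varepsilon>0$, then for each $k$*

$$|\log x_k^{z'}-\log x_k^z|\le\frac2\varepsilon\|z'-z\|,\qquad |\log y_k^{z'}-\log y_k^z|\le\frac2\varepsilon\|z'-z\|. \tag{3.2}$$

*In particular, $z\mapsto(x^z,y^z)$ is locally Lipschitz on $P$. It is therefore continuous on $P$ and differentiable almost everywhere there.*

*Proof.* For $s,t>0$, apply (2.1) to $\sqrt{t/s}$ and to $s/t$. This gives, respectively, the two bounds

$$(\sqrt t-\sqrt s)^2\le d(s,t)\le(t-s)^2/t.$$

Put $\rho=x_k^{z'}/x_k^z$, so that $x_k^{z'}y_k^z=\rho z_k$. These bounds and (3.1) yield

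$$\varepsilon(\sqrt\rho-1)^2\le d(z_k,\rho z_k)\le D(z,z')\le\|z'-z\|^2/\varepsilon .$$

Hence $\log\rho\le2(\sqrt\rho-1)\le2\|z'-z\|/\varepsilon$. Interchanging $z$ and $z'$ bounds $-\log\rho$ as well. The estimate for $y$ follows in the same way from the second term of (3.1). The exponential is locally Lipschitz, so (3.2) makes the solution mapping locally Lipschitz, and Rademacher's theorem applies. ∎

This completes the proof of McLinden's analogue. The next two corollaries recover the gradient formulas in [9, Theorem 5] and the geometric statements [9, Theorems 3 and 4].

COROLLARY 2A. *On $P$, the functions $z\mapsto\inf(P_z)$ and $z\mapsto\inf(P_z^*)$ are concave and differentiable, with locally Lipschitz gradients $-\log x^z$ and $-\log y^z$.*

*Proof.* On $P$, the function $\nu(z)=\inf(P_z)$ is an infimum of affine functions, hence concave. Testing each of $(P_z)$ and $(P_{z'})$ at the solution of the other gives

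$$-\langle z'-z,\log x^{z'}\rangle\le\nu(z')-\nu(z)\le-\langle z'-z,\log x^z\rangle .$$

By (3.2) the outer terms differ by $O(\|z'-z\|^2)$ as $z'\to z$. The same argument applies to $(P_z^*)$. ∎

COROLLARY 2B. *The mapping $(x,y)\mapsto xy$ is a homeomorphism of $\Gamma\cap(P\times P)$ onto $P$. Moreover, $\Gamma\cap(P\times P)$ is maximal among the monotone subsets of $P\times P$.*

*Proof.* Theorems 1 and 2 supply a continuous inverse. Any two points of $\Gamma$ satisfy

$$\langle x-x',y-y'\rangle=\Phi(x,y')+\Phi(x',y)\ge0,$$

which is monotonicity. If $(x,y)\in(P\times P)\setminus\Gamma$ and $z=xy$, then $x\ne x^z$, and so

$$\langle x-x^z,y-y^z\rangle=-\sum\frac{z_k(x_k-x_k^z)^2}{x_kx_k^z}<0.$$

Thus no point of $P\times P$ can be added. ∎

**4. Limits of the solution trajectories.** Let

$$I=\bigcup_{x\in X^0}\sigma(x),\qquad J=\bigcup_{y\in Y^0}\sigma(y).$$

These sets are disjoint, by Theorem 1(ii). Throughout this section, $z^m\in P$ is a sequence such that

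$$\zeta_m=\sum_kz_k^m\longrightarrow0,\qquad a^m=z^m/\zeta_m\longrightarrow a\in P.$$

Thus $\sum a_k=1$. We abbreviate $(x^{z^m},y^{z^m})$ to $(x^m,y^m)$. Every sequence tending to $0$ along the ray $\{\zeta a\mid\zeta>0\}$ is covered.

THEOREM 3. *Assume (1.1). The sequence $(x^m,y^m)$ is bounded. Each cluster point $(\hat x,\hat y)$ lies in $X^0\times Y^0$, has supports $\sigma(\hat x)=I$ and $\sigma(\hat y)=J$, and satisfies*

$$\sum_Ia_k\frac{x_k}{\hat x_k}+\sum_Ja_k\frac{y_k}{\hat y_k}\le1\qquad\forall(x,y)\in X^0\times Y^0. \tag{4.1}$$

*Proof.* The sequence lies in some $\Gamma_r$, so it is bounded and its cluster points solve $(C_0)$. They belong to $X^0\times Y^0$ by Theorem 1(ii). For $(x,y)\in X^0\times Y^0$, inequality (3.1) with $z=0$ and $z'=z^m$ reads

$$\langle x^m,y\rangle+\langle x,y^m\rangle\le\zeta_m. \tag{4.2}$$

Since $x^my^m=\zeta_ma^m$, this is the same as

$$\sum_Ia_k^m\frac{x_k}{x_k^m}+\sum_Ja_k^m\frac{y_k}{y_k^m}\le1. \tag{4.3}$$

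For $k\in I$, choose $x\in X^0$ with $x_k>0$. Then (4.3) gives $x_k^m\ge a_k^mx_k$, whence $\hat x_k\ge a_kx_k>0$. So $\sigma(\hat x)=I$, and likewise $\sigma(\hat y)=J$. We may now pass to the limit in (4.3) along a subsequence converging to $(\hat x,\hat y)$. ∎

THEOREM 4. *Assume (1.1), and suppose that either $I\cup J=\{1,\dots,n\}$ (strict complementarity) or $f$ is polyhedral. Then $\prod_Ix_k^{a_k}$ has a unique maximizer $\tilde x$ on $X^0$, the function $\prod_Jy_k^{a_k}$ has a unique maximizer $\tilde y$ on $Y^0$, and*

$$(x^m,y^m)\longrightarrow(\tilde x,\tilde y).$$

*Proof.* Pass to a subsequence converging to an arbitrary cluster point $(\hat x,\hat y)$. It is enough to show that, for all $x\in X^0$ and $y\in Y^0$,

$$\sum_Ia_k\Big(\frac{x_k}{\hat x_k}-1\Big)\le0,\qquad\sum_Ja_k\Big(\frac{y_k}{\hat y_k}-1\Big)\le0. \tag{4.4}$$

Indeed, any $x\in X^0$ other than $\hat x$ differs from it at an index in $I$. So (2.1) and (4.4) give $\sum_Ia_k\log(x_k/\hat x_k)<0$, the value $-\infty$ being allowed. Thus $\hat x$ is the unique maximizer in question, and similarly for $\hat y$. The original bounded sequence then has only one cluster point, and converges to it.

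*Case 1: $I\cup J=\{1,\dots,n\}$.* Here $\sum_Ia_k+\sum_Ja_k=1$. Taking $y=\hat y$ in (4.1) gives the first inequality of (4.4), and taking $x=\hat x$ gives the second.

*Case 2: $f$ is polyhedral.* The epigraph of $f$ is defined by finitely many affine inequalities. For $x\in\operatorname{dom}f$, we have $y\in\partial f(x)$ exactly when $\langle u,y\rangle\le s$ for every feasible direction $(u,s)$ of the epigraph at $(x,f(x))$. These directions depend only on which inequalities are active there. Hence there are only finitely many distinct sets $\partial f(x)$, and we may pass to a further subsequence on which $\partial f(x^m)$ is constant.

Now $(x^l,y^m)\in\Gamma$ for all $l$ and $m$. Since $\Gamma$ is closed, it contains $(\hat x,y^m)$ and $(x^m,\hat y)$ for every $m$. The functions $f$ and $f^*$ are finite and constant on $X^0$ and $Y^0$, respectively. Therefore, for $x\in X^0$ and $y\in Y^0$,

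$$\langle x-\hat x,y^m\rangle=\Phi(\hat x,y^m)-\Phi(x,y^m)\le0,$$

$$\langle x^m,y-\hat y\rangle=\Phi(x^m,\hat y)-\Phi(x^m,y)\le0.$$

After division by $\zeta_m$, these become

$$\sum_Ia_k^m\frac{x_k-\hat x_k}{x_k^m}\le0,\qquad\sum_Ja_k^m\frac{y_k-\hat y_k}{y_k^m}\le0.$$

The denominators have positive limits by Theorem 3, and (4.4) follows. ∎

If both alternative hypotheses are dropped, the limit need not be $(\tilde x,\tilde y)$; see [9, Example 1].

**5. Comparison with the quadratic case.** In Moreau's setting the counterpart of (2.2) is

$$\Big[f(x)+\tfrac12\|x-w\|^2\Big]+\Big[f^*(y)+\tfrac12\|y-w\|^2\Big]-\tfrac12\|w\|^2=\Phi(x,y)+\tfrac12\|x+y-w\|^2.$$

Suppose $w=x+y$ and $w'=x'+y'$, with both pairs in the graph of $\partial f$. Exchanging partners gives

$$\|x'-x\|^2+\|y'-y\|^2\le\|w'-w\|^2,$$

the classical firm nonexpansiveness of proximal mappings [13]. Inequality (3.1) is its multiplicative form, with products in place of sums and relative entropy in place of squared distance. McLinden showed that for $n\ge2$ a logarithmic change of variables does not carry either theorem into the other [9, Examples 2 and 3]. The two theorems nevertheless have parallel proofs.

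The last example shows that the appeal to Rademacher's theorem is inherent in the statement being proved. For $n=1$, McLinden's theorem implies it.

EXAMPLE 1. Let $\tau:R\to R$ have Lipschitz constant at most $1/2$. The maps $r\mapsto r\pm\tau(r)$ are increasing homeomorphisms of $R$, so

$$\varphi\big(e^{r+\tau(r)}\big)=e^{r-\tau(r)}$$

defines an increasing homeomorphism $\varphi$ of $(0,+\infty)$. The function

$$f(x)=\int_0^{\max\{x,0\}}\varphi(t)\,dt$$

is finite and convex, and it satisfies (1.1) with $p=1$ and $q=\varphi(1)$. For $z=e^{2r}$ we have $\log x^z=r+\tau(r)$. Hence differentiability of $x^z$ almost everywhere implies the same for $\tau$, and, after scaling, for every Lipschitz function on the line.
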